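# Few-Shot Channel-Agnostic Computation of Sums: The Exact Cost of Carries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K\ge2$ transmitters that hold independent sources, each uniform on an $M$-dimensional cube, and share $N$ uses of a real unit-gain Gaussian multiple-access channel. The receiver estimates the sum of the sources with mean squared error $D$. The integers $K,M,N$ are fixed, with $\beta=N/M\ne1$, and performance is measured by the loss $\log(D\cdot\mathsf{SNR}^\beta)$. For one transmitter and one source symbol, progressive expansion keeps this loss at $O(\log\log\mathsf{SNR})$ without knowledge of the channel. We prove that this is impossible for sums, and we determine the optimal loss with its exact constant. Let $V=\beta|\beta-1|\log K$. An explicit channel-agnostic scheme loses at most $(1+o(1))\sqrt{8V\log\mathsf{SNR}}$, and every channel-agnostic scheme loses at least $(1-o(1))\sqrt{8V\log\mathsf{SNR}}$ along a sequence of SNRs tending to infinity. Over a known range $[1,\mathsf{SNR}]$, the optimal worst-case loss is asymptotically half as large. For $N>M$ the loss is unbounded even when the SNR is known, and its order is then $\log^*\mathsf{SNR}$. The converses cover all measurable encoders and rest on Freiman's theorem.

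## I. Introduction

Consider $K$ sensors that each hold $M$ real measurements and transmit simultaneously over $N$ uses of an additive white Gaussian noise channel. The destination wants only the sum of their measurement vectors. If $N=M$, the channel performs the addition, and uncoded transmission gives distortion of the optimal order. If $N\ne M$, the cut-set bound allows distortion of order $\mathsf{SNR}^{-N/M}$. Approaching it requires nonlinear encoders whose outputs can still be added. We distinguish three scenarios, according to what the encoders know about the signal-to-noise ratio (SNR).

With a *known SNR*, the code can be tuned to the noise. With a *known range*, one code must serve every SNR up to a given maximum. In the *channel-agnostic* scenario, one code must serve all SNRs. In each case we study the few-shot regime, where $M$ and $N$ are fixed. This regime models sensor aggregation and networked control, where there may be no time for long codes or for estimating the noise level.

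For one transmitter, robust analog codes were developed by Santhi and Vardy [3] and by Taherzadeh and Khandani [2]. For $M=1$, the codes in [2] lose $O(1)$ in log-distortion when the SNR is known, and $O(\sqrt{\log\mathsf{SNR}})$ when it is not. Maddah-Ali and Mohajer [1] reduced the latter loss to $O(\log\log\mathsf{SNR})$. Their progressive expansion leaves two symbols unused at each level, which stops noise-induced carries at a very small cost.

For sums, Nazer and Gastpar [4] gave lattice schemes for long blocks and known SNR. Digit-based and layered lattice schemes appear in [5] and [6]. Razavikia [7] proved that continuous encoders which compute certain functions exactly in one complex channel use must have an affine structure. These works do not determine the loss of arbitrary few-shot encoders.

In this paper we determine that loss. The results are summarized below, with $V=\beta|\beta-1|\log K$ and $\beta=N/M\neq1$.

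| Scenario | One transmitter, $M=1$ | Sum of $K\ge2$ uniform sources |
|---|---|---|
| Known SNR | $O(1)$ [2] | $\Theta(\log^*\mathsf{SNR})$ if $N>M$ |
| Known range, worst case | $O(\log\log\mathsf{SNR})$ [1] | $(1+o(1))\sqrt{2V\log\mathsf{SNR}}$ |
| Channel-agnostic | $O(\log\log\mathsf{SNR})$ [1] | $(1+o(1))\sqrt{8V\log\mathsf{SNR}}$, as a limit superior |

The difference comes from carries between transmitters. Adding $K$ digits multiplies their range by $K$, so each boundary between digits costs $\log K$ bits. Long digits need fewer boundaries, but they refine the source unevenly as the noise decreases. Our scheme balances these two costs. It takes round-robin mixed-radix digits and shielding from [1], and linearly growing digit lengths from [2].

The main work is to prove that no encoder avoids this tradeoff. We examine the entropy of the channel inputs on successive windows of scales, in the spirit of Hochman [10]. On a window where little entropy is lost, the encoders yield sets with small sumset, which lie in a generalized arithmetic progression. Each dimension of the progression costs a factor $K$ in density. This step adapts the Freiman–Bilu theorem [8] and its Brunn–Minkowski proof by Green and Tao [9]. A singular-value argument then shows how many dimensions are needed for accuracy at every noise level.

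**Notation.** Logarithms have base $2$, and $[N]=\{1,\dots,N\}$. The number of logarithms needed to bring $x$ down to at most $1$ is $\log^*x$. We use $|\cdot|$ for Euclidean norm and for cardinality, and $H(\cdot)$ for entropy. Unless stated otherwise, constants depend only on $K,M,N$.

## II. Problem Formulation

Fix integers $K\ge2$ and $M\ne N$, and put
$$\beta=\frac NM,\qquad V=\beta|\beta-1|\log K.$$
The sources $U_1,\dots,U_K$ are independent and uniform on $[0,1)^M$, and $S=\sum_kU_k$. A *scheme* consists of measurable encoders $\phi_k:[0,1)^M\to\mathbb R^N$ whose outputs $X_k=\phi_k(U_k)$ satisfy $\mathbb E|X_k|^2\le N$. The receiver observes
$$Y=\sum_{k=1}^KX_k+\sigma Z,$$
where $Z$ is an independent standard Gaussian vector. With $\mathsf{SNR}=\sigma^{-2}\ge1$, define the distortion and the loss of the scheme by
$$D(\mathsf{SNR})=\inf_\psi\frac1M\mathbb E|S-\psi(Y)|^2,\qquad 
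\mathcal L(\mathsf{SNR})=\log\big(D(\mathsf{SNR})\,\mathsf{SNR}^{\beta}\big).$$
The decoder $\psi$ may depend on $\sigma$. The signal-to-distortion ratio $\mathsf{SDR}=K/(12D)$ satisfies
$$\log\mathsf{SDR}=\beta\log\mathsf{SNR}-\mathcal L+\log(K/12).$$

### A. The Fundamental Limits

Revealing $U_2,\dots,U_K$ to the receiver leaves a point-to-point problem. Shannon's bound then gives
$$-\frac M2\log(2\pi eD)\le\frac N2\log(1+\mathsf{SNR}).$$
Hence $\mathcal L$ is bounded below by a constant.

## III. The Main Results

**Theorem 1 (Channel-agnostic schemes).** For $K\ge2$ and $M\ne N$,
$$\min_{\text{schemes}}\ \limsup_{\mathsf{SNR}\to\infty}\frac{\mathcal L(\mathsf{SNR})}{\sqrt{\log\mathsf{SNR}}}=\sqrt{8V}.$$
The minimum is attained by an explicit scheme whose decoder also does not use the SNR.

For example, two sensors with one sample each and two channel uses can achieve $\log\mathsf{SDR}\ge2\log\mathsf{SNR}-(4+o(1))\sqrt{\log\mathsf{SNR}}$. The constant $4$ cannot be lowered.

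**Theorem 2 (Known range).** For $K\ge2$ and $M\ne N$, as $\mathsf{SNR}\to\infty$,
$$\inf_{\text{schemes}}\ \sup_{1\le s\le\mathsf{SNR}}\mathcal L(s)=(1+o(1))\sqrt{2V\log\mathsf{SNR}}.$$

**Theorem 3 (Known SNR).** For $K\ge2$ and $N>M$, as $\mathsf{SNR}\to\infty$,
$$\inf_{\text{schemes}}\mathcal L(\mathsf{SNR})=\Theta(\log^*\mathsf{SNR}).$$

The upper bounds are proved in Sections IV and V, and the lower bounds in Section VI. All lemmas are proved in the Appendix.

**Remark 1 (Scope).** The upper bounds hold for every value of the sources. Apart from the power constraint, the lower bounds use only that the pairs $(U_k,X_k)$ are independent and that the sources are bounded and have bounded densities. The theorems therefore also hold for such sources and for privately randomized encoders. We make no claim when $K$, $M$ or $N$ grows with the SNR, and the converse gives no rate for the $o(1)$ terms.

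## IV. An Achievable Scheme

### A. Preliminaries: A Progressive Expansion for Sums

Let $B_1,B_2,\dots$ be positive integers with $B_j\ge2$ for all large $j$, and let $1\ge\theta_1\ge\theta_2\ge\dots>0$. Define source weights $u_j$ and channel weights $x_j$ by $u_j=x_j=1$ for $j\le0$, and
$$u_j=\frac{u_{j-M}}{B_j},\qquad x_j=\frac{x_{j-N}}{(1+\theta_j)KB_j}\qquad(j\ge1).$$
An integer sequence $A=(A_j)_{j\ge1}$ is *admissible* if $0\le A_j\le K(B_j-1)$ for all $j$. For such a sequence, define $s(A)\in\mathbb R^M$ and $y(A)\in\mathbb R^N$ by
$$s(A)_i=\sum_{j\equiv i\ (\mathrm{mod}\ M)}u_jA_j,\qquad y(A)_i=\sum_{j\equiv i\ (\mathrm{mod}\ N)}x_jA_j.$$
The tails of these series are controlled by the telescoping relations
$$(B_j-1)u_j=u_{j-M}-u_j,\qquad K(B_j-1)x_j\le x_{j-N}-x_j.\tag{1}$$

**Lemma 1.** If $A,A'$ are admissible and $\|y(A)-y(A')\|_\infty\le\rho$, then
$$|A_j-A'_j|\le\frac{2\rho}{\theta_{j+N}\,x_j}\qquad\text{for every }j\ge1.$$

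### B. The Scheme

• **Encoding.** Transmitter $k$ expands each source coordinate in mixed radix. This gives digits $0\le A^{(k)}_j\le B_j-1$ with $U_k=s(A^{(k)})$. It sends $X_k=y(A^{(k)})$. By (1), $X_k\in[0,1]^N$, so the power constraint holds.

• **Decoding.** The sequence $A=\sum_kA^{(k)}$ is admissible, and
$$S=s(A),\qquad Y=y(A)+\sigma Z.$$
In each channel use, the possible noiseless outputs form a compact set. The receiver selects the nearest one, taking the smaller in case of a tie. By Lemma 1, these selections determine a unique admissible sequence $\hat A$. The receiver declares $\hat S=s(\hat A)$. By construction,
$$\|y(\hat A)-y(A)\|_\infty\le\rho:=2\sigma\|Z\|_\infty.\tag{2}$$

**Remark 2 (The choice of bases).** In [1], the bases grow linearly and only a vanishing fraction of each alphabet is unused. Here every digit wastes a factor of at least $K$, so fewer and longer digits are preferable. Theorem 1 uses the geometric bases $B_j=\lceil K^{2j/|N-M|}\rceil$.

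## V. Performance Analysis

Define
$$R_j=u_j\Big(\frac2{\theta_{j+N}x_j}\Big)^\beta(KB_j)^{\max(1-\beta,\,0)}.$$

**Proposition 1.** If $J\ge M$ and $x_j\le\sigma$ for $J-M<j\le J$, then
$$\mathcal L(\sigma^{-2})\le2\max_{j\in[J]}\log R_j+2\log J+O(1).$$

*Proof.* By Lemma 1 and (2), the integer $|\hat A_j-A_j|$ is at most both $KB_j$ and $c_j:=2\rho/(\theta_{j+N}x_j)$. If $\beta>1$, it is at most $c_j^\beta$, because it vanishes when $c_j<1$. If $\beta<1$, it is at most $c_j^\beta(KB_j)^{1-\beta}$. In both cases, $u_j|\hat A_j-A_j|\le\rho^\beta R_j$.

By (1), the digits after $J$ contribute at most $K\sum_{J-M<j\le J}u_j$ to the error. For the indices in this sum, $u_j\le x_j^\beta R_j\le\sigma^\beta R_j$. Therefore
$$|\hat S-S|\le(J\rho^\beta+KM\sigma^\beta)\max_{j\in[J]}R_j.$$
Squaring and averaging over $Z$ proves the claim. ∎

### A. The Upper Bounds in Theorems 1 and 2

Put $\ell=2\log K/|N-M|$ and $\theta_j=1/j$. We take $B_j=\lceil2^{f(j)}\rceil$, with one of two choices of $f$.

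- For Theorem 1, let $f(x)=\ell x$ for $x\ge0$.
- For Theorem 2, let $f(x)=\min\{\sqrt J\,x,\ \ell(J-x)\}$ on $[0,J]$, and set $B_j=2$ for $j>J$.

Extend $f$ by zero to $x<0$. For $j\le J$, the trapezoidal rule gives
$$\log\frac1{u_j}=\frac1M\int_0^jf+\frac{f(j)}2+O(\sqrt J),$$
$$\log\frac1{x_j}=\frac1N\int_0^jf+\frac{f(j)}2+\frac jN\log K+O(\sqrt J).$$
Indeed, $f$ has at most two corners and its slopes are $O(\sqrt J)$. Rounding the bases contributes $O(1)$ in total, and the factors $1+\theta_j$ contribute $O(\log J)$.

Since $|\beta-1|/2=\log K/(M\ell)$, it follows that
$$\log R_j=\frac{\log K}M\Big(j+\frac{f(j)}\ell\Big)+O(\sqrt J).\tag{3}$$

Let $t=\frac12\log\mathsf{SNR}$. For both choices of $f$, we have $\log(1/x_j)=(1+o(1))\ell J^2/(2N)$ when $J-M<j\le J$. So the hypothesis of Proposition 1 holds for all $\sigma\ge2^{-t}$ with some $J=(1+o(1))\sqrt{2Nt/\ell}$. For this $J$,
$$\frac{J\log K}M=(1+o(1))\sqrt{Vt}.$$
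The bracket in (3) is at most $2J$ for the first choice and at most $J$ for the second. The losses are thus at most $(4+o(1))\sqrt{Vt}$ and $(2+o(1))\sqrt{Vt}$, respectively, as required. The first scheme does not depend on $J$, so it is channel-agnostic.

### B. The Upper Bound in Theorem 3

Take $\theta_j=1$. Let $a_0=0$, let $a_w=2^{a_{w-1}}$ for $1\le w<w_0$, and let $a_{w_0}$ be an integer in $[1,2^{a_{w_0-1}}]$. The digits are arranged in stages $w=w_0,w_0-1,\dots,1$, in that order. Stage $w$ consists of $MN$ consecutive digits of base $2^{a_w}$. All later digits have base $2$.

At the end of stage $1$, the channel and source weights are
$$x=\prod_{w=1}^{w_0}(2K2^{a_w})^{-M},\qquad u=\prod_{w=1}^{w_0}2^{-Na_w}=(2K)^{Nw_0}x^\beta.$$
Choose $\sum_wa_w$ as large as possible subject to $x\ge\sigma$. Then $x\le(4K)^M\sigma$ and $w_0\le\log^*\mathsf{SNR}+O(1)$.

Suppose the first incorrect digit lies in stage $w$. Its channel weight is at least $x2^{a_{w-1}}$, so Lemma 1 and (2) give $2^{a_{w-1}}\le4\|Z\|_\infty$. Also $a_1+\dots+a_w\le2\cdot2^{a_{w-1}}$. By (1),
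$$|\hat S-S|\le KMu\,2^{N(a_1+\dots+a_w)}\le KMu\,2^{8N\|Z\|_\infty}.$$
The final bound also holds if every stage is correct. Hence $D=O(u^2)$ and $\mathcal L=O(\log^*\mathsf{SNR})$.

## VI. The Converse

### A. Preliminaries: Entropy Deficits and Additive Systems

Fix any scheme. For an integer $\tau\ge0$, let $q_k^\tau=\lfloor2^\tau X_k\rfloor$, with the floor taken coordinatewise. Define
$$\hat U_k^\tau=\mathbb E[U_k\mid q_k^\tau],\qquad F^\tau=\mathbb E\Big[S\,\Big|\,\sum_kq_k^\tau\Big],\qquad\mathcal E_\tau=\mathbb E|S-F^\tau|^2.$$
Independence and orthogonality give
$$\mathcal E_\tau=\sum_k\mathbb E|U_k-\hat U_k^\tau|^2+\mathbb E\Big|\sum_k\hat U_k^\tau-F^\tau\Big|^2.\tag{4}$$
Let $p_k^\tau$ be the probability mass function of $q_k^\tau$. The *deficit* at scale $\tau$ and its mean are
$$\delta(\tau)=N\tau+\frac1K\sum_k\log p_k^\tau(q_k^\tau),\qquad
\bar\delta(\tau)=N\tau-\frac1K\sum_kH(q_k^\tau).$$

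**Lemma 2.** There is a constant $C$ with the following properties. If $m=2^{-\tau}/\sigma\ge1$, then $\mathcal E_\tau\le2^{Cm^2}D(\sigma^{-2})$. The function $\bar\delta$ is nondecreasing, and $-C\le\bar\delta(0)\le0$. If $1\le m\le2$, then
$$\bar\delta(\tau)\le\frac M2\mathcal L(\sigma^{-2})+C.$$

It therefore suffices to show that the deficit must grow. On a window of scales, we describe the encoders by the following finite objects. Put $C_0=K^N(2K+3)^M$.

**Definition 1.** Let $n$ be a power of two and let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing. Nonempty sets $\Gamma_1,\dots,\Gamma_K\subset\mathbb Z^N\times\mathbb Z^M$ form an *$(n,\omega,Q,\zeta)$-system* if the following hold.

- **(S1)** Each $\Gamma_k$ is the graph of a function on a subset of $\{0,\dots,n-1\}^N$.
- **(S2)** If $(x,u),(x',u')\in\Gamma_1$ and $x,x'$ lie in the same dyadic cube of side $r\in\{1,2,4,\dots,n\}$, then $|u-u'|\le\omega(r)$.
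- **(S3)** At most $Q$ points of $\Gamma_1$ have the same second coordinate. In particular, $Q\ge1$.
- **(S4)** Some set $\Omega$ with $|\Omega|\le C_0n^N$ contains the sums of all but a fraction at most $\zeta$ of the tuples in $\Gamma_1\times\dots\times\Gamma_K$.

The *density* of the system is $\alpha=\prod_k(|\Gamma_k|/n^N)^{1/K}$.

For integers $0\le a<b$, define
$$\Delta=N(b-a)-\frac1K\sum_kH(q_k^b\mid q_k^a=\cdot\,),$$
where each entropy is evaluated at the realized value of $q_k^a$. Thus $\Delta$ is a nonnegative random variable with mean $\bar\delta(b)-\bar\delta(a)$.

**Lemma 3.** Let $0<\xi\le\eta\le\frac14$ and $e_a\ge\dots\ge e_b>0$. Suppose that
$$\sum_{\tau=a}^b\mathcal E_\tau/e_\tau^2\le\xi^2,\qquad \omega(2^{b-\tau})\ge C_0e_\tau/e_b\quad(a\le\tau\le b).$$
Then, with probability at least $1-\xi$ over $(q_1^a,\dots,q_K^a)$, there is a $(2^{b-a},\omega,Q,\zeta)$-system of density $\alpha$ such that
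$$\log\frac1\alpha\le\frac{\Delta+1}{1-2\eta},\qquad Q=\eta^{-1}(3e_b)^M2^{Nb-\delta(a)},\qquad\zeta=\frac\xi{(\eta\alpha)^K}.$$

The next lemma is the core of the converse. Its integer $d$ plays the role of the number of digit boundaries in the window.

**Lemma 4.** For every $\alpha_0>0$ there is a constant $C=C(\alpha_0)\ge1$ with the following property. For every $(n,\omega,Q,\zeta)$-system with density $\alpha\ge\alpha_0$ and $\zeta\le1/C$, there is an integer $d\ge0$ such that $K^d\le2C_0/\alpha$ and both statements below hold.

**(a)** If $\omega(r)=C_0r^\beta$, then
$$(d+M+N)(\log Q+C)\ge\tfrac12N|N-M|\log n.$$

**(b)** If $N>M$, there are numbers $1=r_0\le\dots\le r_{d+1}=n$ with $r_{j+1}\le CQ\,\omega(Cr_j)^M$ for $0\le j\le d$.

### B. The Lower Bounds in Theorems 1 and 2

**Proposition 2.** Let $t\to\infty$, with the scheme allowed to depend on $t$. Let $0\le a\le b\le t$ be integers. Suppose that $G=O(\sqrt t)$ and $G\ge\frac M2\mathcal L(4^\tau)$ for all integers $\tau\in[a,b]$. Then
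$$(G-\bar\delta(a))^2-(G-\bar\delta(b))^2\ge M^2V(b-a)-o(t).$$

*Proof.* Fix $\eta\in(0,\frac15)$, and put $G'=G+\eta\sqrt t$ and $h(\tau)=G'-\bar\delta(\tau)$. By Lemma 2, $h$ is nonincreasing. For large $t$ it satisfies
$$\tfrac12\eta\sqrt t\le h(\tau)\le c_0\sqrt t\qquad(a\le\tau\le b),$$
where $c_0$ depends on the bound for $G/\sqrt t$ but not on $\eta$.

Let $T=\lceil R\sqrt t\rceil$, where the constant $R$ will be chosen below. Consider a window $[a',b']\subset[a,b]$ of length $T$. Apply Lemma 3 on this window with
$$e_\tau=t^3\,2^{G/M-\beta\tau},\qquad\omega(r)=C_0r^\beta,\qquad\xi=t^{-2}.$$
Its hypotheses hold for large $t$, because Lemma 2 with $\sigma=2^{-\tau}$ gives $\mathcal E_\tau/e_\tau^2=O(t^{-6})$. On an event $\mathcal A$ of probability at least $1-t^{-2}$, we obtain a system with
$$0\le\log Q=G-\delta(a')+O(\log t)\le G'-\delta(a')-\tfrac12\eta\sqrt t.\tag{5}$$

On $\mathcal A$, define
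$$\Xi=\frac{M^2VT}{2(G'-\delta(a'))}.$$
By (5), $\Xi$ is at most a constant $\Xi_0$ depending on $\eta$ and $R$. We claim that, for large $t$,
$$\Delta+C_1\ge(1-2\eta)\Xi\quad\text{on }\mathcal A,\tag{6}$$
where $C_1=1+\log(2C_0)+(M+N)\log K$.

This is clear if $\Delta\ge\Xi_0$. Otherwise $\alpha$ is bounded below independently of $t$, and $\zeta\to0$, so Lemma 4(a) applies. By (5), $\log Q+C\le G'-\delta(a')$ for large $t$. Since $M^2V=N|N-M|\log K$, we get
$$\Xi\le(d+M+N)\log K\le C_1-1+\frac{\Delta+1}{1-2\eta}.$$
This proves (6).

We next average (6). Since $\delta(a')\le Nt$ and $G'\ge0$, we have
$$\mathbb E\big[\mathbf 1_{\mathcal A}(G'-\delta(a'))\big]\le h(a')+N/t.$$
The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}{G'-\delta(a')}\Big]\ge\frac{\mathbb P(\mathcal A)^2}{h(a')+N/t}\ge\frac{1-\eta}{h(a')}$$
for large $t$. As $C_1$ does not depend on $R$, we can choose $R$ so that $C_1\le\eta M^2VR/(2c_0)$. Using $\Delta\ge0$, we obtain
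$$h(a')-h(b')=\mathbb E\Delta\ge(1-4\eta)\frac{M^2VT}{2h(a')}.$$
The right side is bounded as $t\to\infty$, and $h(b')\ge0$. Hence, for large $t$,
$$h(a')^2-h(b')^2\ge(1-5\eta)M^2VT.$$

Summing over consecutive windows gives
$$h(a)^2-h(b)^2\ge(1-5\eta)M^2V(b-a-T).$$
Replacing $G'$ by $G$ changes the left side by $2\eta\sqrt t\,(h(a)-h(b))\le2\eta c_0t$. Since $\eta$ is arbitrary, the proposition follows. ∎

*Proof of the lower bound in Theorem 2.* Take $a=0$, $b=t=\lfloor\frac12\log\mathsf{SNR}\rfloor$, and $G=\frac M2\sup_{1\le s\le\mathsf{SNR}}\mathcal L(s)$. We may assume $G=O(\sqrt t)$. Since $\bar\delta(0)=O(1)$ and $G$ is bounded below, Proposition 2 gives $G\ge(1-o(1))M\sqrt{Vt}$. This is the stated bound. ∎

*Proof of the lower bound in Theorem 1.* Suppose a fixed scheme satisfies $\frac M2\mathcal L(4^\tau)\le c\sqrt\tau$ for all large $\tau$. By Lemma 2,
$$p:=\liminf_{\tau\to\infty}\bar\delta(\tau)/\sqrt\tau\in[0,c].$$
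Fix $\lambda\in(0,1)$. Along a sequence of $t$ attaining this limit inferior, apply Proposition 2 with $a=\lfloor\lambda^2t\rfloor$, $b=t$ and $G=c\sqrt t$. We have $(p\lambda-o(1))\sqrt t\le\bar\delta(a)\le G+O(1)$, so
$$(c-p\lambda)^2-(c-p)^2\ge M^2V(1-\lambda^2).$$
Divide by $2(1-\lambda)$ and let $\lambda\to1$. This gives
$$M^2V\le p(c-p)\le c^2/4.$$
Thus $c\ge2M\sqrt V$. Since $\log4^\tau=2\tau$, the limit superior in Theorem 1 is at least $\sqrt{8V}$. ∎

### C. The Lower Bound in Theorem 3

Let $t=\lfloor\log(1/\sigma)\rfloor$ and $m_\tau=2^{t-\tau}$. Let $m_*$ be the least power of two that is at least $\log^*\mathsf{SNR}$. We may assume $\mathcal L(\mathsf{SNR})\le m_*$. By Lemma 2, there is a constant $C_2\ge1$ such that
$$\mathcal E_\tau\le2^{C_2m_\tau^2}4^{-\beta t}\qquad\text{whenever }m_\tau\ge m_*.$$
On any window $[a,b]$ with $a\ge0$ and $m_b\ge m_*$, Lemma 3 therefore applies with
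$$e_\tau=2^{C_2m_\tau^2-\beta t},\qquad\omega(r)=C_02^{C_2m_b^2r^2},\qquad\eta=\tfrac14,\qquad\xi=o(1).$$

To bound $Q$, treat separately the event $\|X_k\|_\infty>m_b$ and the dyadic cubes that meet $[-m_b,m_b]^N$. This gives
$$\mathbb P\big(Na+\log p_k^a(q_k^a)<-m_b^2\big)\le N/m_b^2+(2m_b+2)^N2^{-m_b^2}=o(1).$$
So, with probability at least $\frac12$, we obtain a system with $Q\le2^{O(m_b^2)}$.

Suppose also that $\Delta\le1$. Then $\alpha\ge\frac1{16}$, and Lemma 4(b) applies with $d$ at most a constant $d_0$. For large SNR, the numbers $\rho_j=m_br_j$ satisfy
$$\rho_{j+1}\le2^{O(\rho_j^2)}\le2^{2^{\rho_j}},\qquad\rho_0=m_b,\qquad\rho_{d+1}=m_a.$$
Hence $\log^*m_a\le\log^*m_b+2d_0+2$.

Consequently, on a window with $\log^*m_a=\log^*m_b+2d_0+3$, we have $\Delta>1$ with probability at least $\frac12$. Such a window increases $\bar\delta$ by at least $\frac12$. The number of consecutive such windows between $m_\tau=m_*$ and $m_\tau=2^t$ is at least a positive constant times $\log^*\mathsf{SNR}$. Lemma 2 gives $\bar\delta(t)-\bar\delta(0)\le\frac M2\mathcal L(\mathsf{SNR})+O(1)$, which completes the proof. ∎

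## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

Fix a residue class modulo $N$ on which $A$ and $A'$ differ, and let $i$ be its first index with $A_i\ne A_i'$. By (1), the later digits in this class change the corresponding output by at most
$$K(B_{i+N}-1)x_{i+N}+x_{i+N}\le\frac{x_i}{1+\theta_{i+N}}.$$
Thus $\rho\ge|A_i-A_i'|\,x_i\theta_{i+N}/2$, which proves the claim at $i$. For a later index $j$ in the class,
$$|A_j-A_j'|x_j\le x_{j-N}\le x_i\le2\rho/\theta_{i+N}\le2\rho/\theta_{j+N}.\qquad∎$$

### Proof of Lemma 2

Let $Y'=2^{-\tau}(\sum_kq_k^\tau+W)$, where $W$ is independent and uniform on $[0,1)^N$. Given the sources and inputs, $Y'$ has density $2^{N\tau}$ on a set within distance $K\sqrt N2^{-\tau}$ of $\sum_kX_k$. On that set, the conditional density of $Y$ is at least $2^{N\tau}(2\pi)^{-N/2}e^{-K^2Nm^2/2}$. Hence every decoder satisfies
$$\mathbb E|S-\psi(Y')|^2\le(2\pi)^{N/2}e^{K^2Nm^2/2}\,\mathbb E|S-\psi(Y)|^2.$$
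The left side is at least $\mathcal E_\tau$, which proves the first claim.

Given $q_k^\tau$, the vector $q_k^{\tau+1}$ has at most $2^N$ values, so $\bar\delta$ is nondecreasing. The power constraint bounds the second moment of $q_k^0$, and therefore its entropy. Finally, (4) and the Gaussian maximum-entropy bound give
$$H(q_k^\tau)\ge I(U_k;\hat U_k^\tau)\ge-\frac M2\log(2\pi e\,\mathcal E_\tau/M).$$
For $1\le m\le2$, we have $\mathcal E_\tau=O(2^{\mathcal L(\sigma^{-2})}4^{-\beta\tau})$. Substitution proves the last claim. ∎

### Proof of Lemma 3

For $k\in[K]$, let $\mathcal G_k$ be the event that $|U_k-\hat U_k^\tau|\le e_\tau$ for all $\tau\in[a,b]$. Let $\mathcal G_0$ be the event that $|\sum_k\hat U_k^b-F^b|\le e_b$. By (4), the probability that any of these events fails is at most $\xi^2$. So, with probability at least $1-\xi$, the conditional failure probability given $(q_k^a)_k$ is at most $\xi$.

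Fix such values of $(q_k^a)_k$, and write $\mathbb P'$ for the conditional law. The transmitters remain independent under $\mathbb P'$. Put $n=2^{b-a}$ and $v_k=q_k^b-nq_k^a\in\{0,\dots,n-1\}^N$. Regard $\hat U_k^b$ as a function of $v_k$, and $F^b$ as a function of $\sum_kv_k$. Define
$$P_k=\{x:\mathbb P'(v_k=x,\ \mathcal G_k)\ge\eta n^{-N}\},\qquad
\Gamma_k=\{(x,\lfloor\hat U_k^b(x)/e_b\rfloor):x\in P_k\}.$$
Then (S1) holds, and $\mathbb P'(v_k\in P_k)\ge1-2\eta$. The entropy of $v_k$ under $\mathbb P'$ is consequently at most
$$1+N\log n-(1-2\eta)\log(n^N/|P_k|).$$
Averaging over $k$ gives the bound on $\alpha$.

*Property (S2).* Two points of $P_k$ in a dyadic cube of side $2^{b-\tau}$ have the same value of $\hat U_k^\tau$. Each is compatible with $\mathcal G_k$, so its value of $\hat U_k^b$ lies within $2e_\tau$ of that common value. Their second coordinates differ by at most $4e_\tau/e_b+\sqrt M\le C_0e_\tau/e_b$.

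*Property (S3).* Relabel the transmitters so that $p_1^a(q_1^a)\ge2^{\delta(a)-Na}$. For each $x\in P_1$, consider the event that $\mathcal G_1$ holds and $q_1^b$ takes the value corresponding to $x$. These events are disjoint, and each has unconditional probability at least $\eta2^{\delta(a)-Nb}$. Those with a given second coordinate force $U_1$ into one cube of side $3e_b$. There are therefore at most $Q$ of them.

*Property (S4).* Let
$$\Omega=\{(x,u)\in\{0,\dots,K(n-1)\}^N\times\mathbb Z^M:\ \|u-F^b(x)/e_b\|_\infty\le K+1\},$$
setting $F^b=0$ where it is undefined. Then $|\Omega|\le C_0n^N$. A tuple whose sum is outside $\Omega$ violates $\mathcal G_0$, and every tuple has $\mathbb P'$-probability at least $\eta^Kn^{-NK}$. The fraction of such tuples is at most $\xi/(\eta\alpha)^K$. ∎

### Proof of Lemma 4

We use four standard results.

- **Ruzsa and Plünnecke inequalities** [11]. Finite nonempty subsets of an abelian group satisfy $|I||A-B|\le|A-I||I-B|$ and $|B||A+A|\le|A+B|^2$.
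- **Freiman's theorem** [9, Propositions 1.3 and 1.5]. Let $A\subset\mathbb Z^{N+M}$ be finite, with $|A|\ge2$ and $|A+A|\le c|A|$. Then $A\subset w_0+\Lambda(\prod_{i\le d'}\{0,\dots,L_i-1\})$, where the homomorphism $\Lambda:\mathbb Z^{d'}\to\mathbb Z^{N+M}$ is injective on $\prod_{i\le d'}\{0,\dots,KL_i-1\}$. Both $d'$ and $\prod_iL_i/|A|$ are bounded in terms of $c$ and $K$.
- **Prékopa–Leindler inequality** [12]. If nonnegative integrable functions on $\mathbb R^d$ satisfy $g(\sum_ky_k)\ge\prod_k\gamma_k(y_k)^{1/K}$ for all $y_1,\dots,y_K$, then $\int g\ge K^d\prod_k(\int\gamma_k)^{1/K}$.
- **Singular values** [13, Ch. 3]. List singular values in decreasing order, padded with zeros. If $W$ has codimension at most $c$, then $s_{i+c}(T)\le s_i(T|_W)$. Also, Horn's inequality states that $\prod_{i\le p}s_i(TT')\le\prod_{i\le p}s_i(T)s_i(T')$.

Suppose the lemma fails for some $\alpha_0$. Then there is a sequence of counterexamples with $C\to\infty$, and hence $\zeta\to0$. Along it $n\to\infty$, since for bounded $n$ the choice $d=0$ eventually satisfies all conclusions. We obtain a contradiction by proving the conclusions, with a fixed constant, along a subsequence. Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that are fixed along the subsequence. Note that $|\Gamma_k|\ge\alpha_0^Kn^N$ for every $k$.

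**Step 1: A common progression.** Let $\Gamma_k'$ consist of those $w\in\Gamma_k$ for which at least two thirds of the choices of the other summands give a sum in $\Omega$. Then $|\Gamma_k'|\ge(1-3\zeta)|\Gamma_k|$.

For $w,w'\in\Gamma_k'$, at least one third of the choices work for both. Any one value of the sum of the other summands arises from a fraction $\lesssim n^{-N}$ of the choices. So there are $\gtrsim n^N$ vectors $z$ with $w+z,w'+z\in\Omega$. Counting representations of $w-w'$ as a difference of elements of $\Omega$ gives
$$|\Gamma_k'-\Gamma_k'|\lesssim|\Omega|^2/n^N\lesssim n^N.$$

For $k\ne l$, fix the remaining summands so that $\gtrsim n^{2N}$ pairs in $\Gamma_k'\times\Gamma_l'$ have sums in one translate of $\Omega$. For some $w$, the set $I=\Gamma_k'\cap(w-\Gamma_l')$ then has size $\gtrsim n^N$. Ruzsa's inequality, with $A=\Gamma_k'$ and $B=w-\Gamma_l'$, gives $|\Gamma_k'+\Gamma_l'|\lesssim n^N$. Plünnecke's inequality then gives $|\Gamma_k'+\Gamma_k'|\lesssim n^N$.

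Freiman's theorem now applies to $\bigcup_k\Gamma_k'$. Let $E_k$ be the preimage of $\Gamma_k'-w_0$ under $\Lambda$ in the box with sides $L_i$. Let $\Omega'$ be the preimage of $\Omega-Kw_0$ in the box with sides $KL_i$. Then
$$|E_k|=|\Gamma_k'|,\qquad|\Omega'|\le C_0n^N,$$
and all but an $o(1)$ fraction of the tuples in $\prod_kE_k$ have sums in $\Omega'$.

Pass to a subsequence on which $d'$ is constant and, after reordering, $L_1,\dots,L_d\to\infty$ while the other sides are constant. Then $d\ge1$ and $L_1\cdots L_d\asymp n^N$.

**Step 2: Each dimension costs a factor $K$.** Let $\pi(z)=(z_i/L_i)_{i\le d}$. Give each point of $E_k$ and of $\Omega'$ mass $1/(L_1\cdots L_d)$, and push these measures forward by $\pi$. Along a subsequence they converge weakly to measures on $[0,K]^d$ with bounded densities $\gamma_k$ and $g$. Define each density at every point as the upper limit of its averages over shrinking centered cubes.

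Suppose $\gamma_k(y_k)>0$ for every $k$. For all but an $o(1)$ fraction of $(z_2,\dots,z_K)\in\prod_{k\ge2}E_k$, the translate $E_1+z_2+\dots+z_K$ lies in $\Omega'$ apart from $o(n^N)$ points. Every neighborhood of $(y_2,\dots,y_K)$ has positive limiting mass. We can therefore choose such tuples with $\pi(z_k)\to y_k$. It follows that every cube $I$ satisfies
$$\int_{I+y_2+\dots+y_K}g\ \ge\int_I\gamma_1.$$
Shrinking $I$ to $y_1$ gives $g(\sum_ky_k)\ge\gamma_1(y_1)$. The same argument applies to each index, so the hypothesis of the Prékopa–Leindler inequality holds. Consequently $K^d\alpha n^N\le(1+o(1))|\Omega'|$, and eventually $K^d\le2C_0/\alpha$.

**Step 3: Transfer to the lattice.** Fix the last $d'-d$ coordinates at their most frequent value in $E_1$. This gives a set $E\subset\prod_{i\le d}\{0,\dots,L_i-1\}$ with $|E|\gtrsim n^N$, and an injection
$$E\to\Gamma_1,\qquad z\mapsto w_1+(\mathsf Xz,\mathsf Uz).$$
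Here $\mathsf X:\mathbb R^d\to\mathbb R^N$ and $\mathsf U:\mathbb R^d\to\mathbb R^M$ are given by integer matrices.

Let $\mathcal B=\mathbb Z^d\cap\prod_{i\le d}[-L_i,L_i]$. For $F\subset\mathcal B$, at most $3^dL_1\cdots L_d$ translates of $F$ meet $E$, and their intersection sizes sum to $|F||E|$. So some translate has at least $c_1|F|$ points in $E$, for a fixed $c_1>0$. By (S1) and (S3),
$$|F|\lesssim|\mathsf XF|,\qquad|F|\lesssim Q|\mathsf UF|\qquad(F\subset\mathcal B).\tag{7}$$

Fix an integer $\nu>2^N/c_1$, and equip $\mathbb R^d$ with the Euclidean norm
$$\|z\|=\nu(d+2)\Big(\sum_iz_i^2/L_i^2\Big)^{1/2}.$$
Let $z\ne0$ be an integer vector with $\|z\|\le d+1$ and $|\mathsf Xz|\le r$, where $r\ge1$. Then $\{0,z,\dots,\nu z\}\subset\mathcal B$, so a translate of this set has more than $2^N$ points in $E$. The first coordinates of their images in $\Gamma_1$ are covered by $2^N$ dyadic cubes of side at most $\min(n,2\nu r)$. Two of them share a cube. By (S1) and (S2),
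$$|\mathsf Xz|\le\sqrt N\,n,\qquad|\mathsf Uz|\le\omega(2\nu r).\tag{8}$$

Next let $\mathcal Z(r)=\{z\in\mathbb Z^d:\|z\|\le1,\ |\mathsf Xz|\le r\}$. For $1\le r\le n$, we can partition $E$ into $O((n/r)^N)$ classes, each of $\|\cdot\|$-diameter at most $1$ and with $\mathsf X$-image of diameter at most $r$. Taking differences in the largest class gives
$$|\mathcal Z(r)|\gtrsim r^N.\tag{9}$$

**Step 4: A flag of subspaces.** Eventually the standard basis vectors have norm at most $1$. Start with $W_0=\{0\}$. For $j=1,\dots,d$, choose an integer vector $z_j\notin W_{j-1}$ of norm at most $1$ that minimizes $|\mathsf Xz_j|$. Put
$$W_j=\operatorname{span}(z_1,\dots,z_j),\qquad r_j=\min\{n,\max\{1,|\mathsf Xz_j|\}\}.$$
Set $(W_j,r_j)=(\{0\},1)$ for $j\le0$, and $(W_j,r_j)=(\mathbb R^d,n)$ for $j>d$. The sequence $r_j$ is nondecreasing, and
$$\mathcal Z(r_{j+1}/2)\subset W_j\qquad\text{whenever }r_{j+1}\ge2.\tag{10}$$

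Let $v\in W_j$ have norm at most $1$. Rounding its coefficients in the basis $(z_i)$ gives an integer vector $z\in W_j$ with
$$\|z\|\le d+1,\qquad|\mathsf X(v-z)|\lesssim r_j.\tag{11}$$
If also $|\mathsf Xv|\le r$ with $r\ge r_j$, apply (8) to $z$ and to the basis vectors of $W_j$. This gives $|\mathsf Uv|\lesssim\omega(C'r)$ for a fixed $C'$. By homogeneity,
$$|\mathsf Uv|\lesssim\omega(C'r)\big(\|v\|+|\mathsf Xv|/r\big)\qquad(v\in W_j,\ r\ge r_j).\tag{12}$$

Fix $j\in\mathbb Z$, and write $\lambda_i=1+s_i(\mathsf X|_{W_j})$ and $\mu_i=s_i(\mathsf U|_{W_j})$. We claim that
$$\lambda_{N-i}\gtrsim r_{j+i+1}\quad(0\le i<N),\tag{13}$$
$$\prod_{i=1}^N\lambda_i\lesssim Q\prod_{i=1}^M(1+\mu_i).\tag{14}$$

For (13) with $i=0$, we may assume $r_{j+1}\ge2$. By (7) and (9), the set $\mathsf X\mathcal Z(r_{j+1}/2)$ has $\gtrsim r_{j+1}^N$ integer points. By (10), it lies in a slab of half-width $\lambda_N$, and it also lies in a ball of radius $r_{j+1}$. This region contains $\lesssim\lambda_Nr_{j+1}^{N-1}$ integer points, so $\lambda_N\gtrsim r_{j+1}$. For general $i$, apply this bound to $W_{j+i}$, in which $W_j$ has codimension at most $i$.

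For (14), consider the image under $\mathsf X$ of the unit ball of $W_j$. For any fixed $C''$, this ellipsoid contains $\gtrsim\prod_i(\lambda_i/r_j)$ points separated by $C''r_j$. Round their preimages as in (11). Add to each rounded vector the set $\mathcal Z(r_j/2)$ if $r_j\ge2$, and the set $\{0\}$ otherwise. For large $C''$, these translates are disjoint. By (9) and (10), their union $F$ consists of $\gtrsim\prod_i\lambda_i$ integer vectors of $W_j$ with norm at most $d+2$. In particular, $F\subset\mathcal B$. The set $\mathsf UF$ lies in an ellipsoid with semi-axes $(d+2)\mu_i$, so $|\mathsf UF|\lesssim\prod_i(1+\mu_i)$. Now (7) gives (14).

**Step 5: Proof of (b).** For $i\le N$, there is a subspace of $W_j$ of codimension at most $i-1$ on which $|\mathsf Xv|\le\lambda_i\|v\|$. By (12), $\mu_i\lesssim\omega(C'r_j)\lambda_i$. If $N>M$, then (13) and (14) give
$$r_{j+1}\lesssim\lambda_N\lesssim Q\,\omega(C'r_j)^M.$$

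**Step 6: Proof of (a).** Let $\omega(r)=C_0r^\beta$.

*Case $N>M$.* Give $W_j$ the second norm $\|v\|_*=(\|v\|^2+|\mathsf Xv|^2/r_j^2)^{1/2}$. By (13), the identity map from $\|\cdot\|$ to $\|\cdot\|_*$ has $i$th singular value $\lesssim\lambda_i/r_j$ for $i\le M$. On $W_{j-i+1}$, which has codimension at most $i-1$, (12) gives
$$|\mathsf Uv|\lesssim r_{j-i+1}^{\beta-1}\,r_j\|v\|_*.$$
Horn's inequality yields $\prod_{i\le p}\mu_i\lesssim\prod_{i\le p}\lambda_ir_{j-i+1}^{\beta-1}$ for every $p\le M$. Each factor on the right is at least $1$, and the $\mu_i$ are nonincreasing. Therefore
$$\prod_{i\le M}(1+\mu_i)\lesssim\prod_{i\le M}\lambda_ir_{j-i+1}^{\beta-1}.$$
With (13) and (14), this gives
$$Q\gtrsim\prod_{i=1}^{N-M}r_{j+i}\Big/\prod_{i=0}^{M-1}r_{j-i}^{\beta-1}.\tag{15}$$

*Case $N<M$.* For $i\le N$, apply (12) on the subspace from Step 5, with $r=\max(r_j,\lambda_i)\lesssim\lambda_i$. This gives $\mu_i\lesssim\lambda_i^\beta$. For $0\le i<M-N$, apply (12) on $W_{j-i}\cap\ker\mathsf X$, which has codimension at most $N+i$ in $W_j$. This gives $\mu_{N+i+1}\lesssim r_{j-i}^\beta$. By (13) and (14),
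$$Q\gtrsim\prod_{i=1}^Nr_{j+i}^{1-\beta}\Big/\prod_{i=0}^{M-N-1}r_{j-i}^\beta.\tag{16}$$

Both (15) and (16) have the form
$$\log Q+O(1)\ge\frac c{pq}\sum_{i=1}^p\sum_{i'=0}^{q-1}\log\frac{r_{j+i}}{r_{j-i'}}.\tag{17}$$
Here $(c,p,q)=(N-M,\,N-M,\,M)$ in the first case, and $(c,p,q)=(N(1-\beta),\,N,\,M-N)$ in the second.

The right side of (17) vanishes unless $1-p\le j\le d+q-1$. This range contains fewer than $d+M+N$ indices. By telescoping,
$$\sum_{j\in\mathbb Z}\log\frac{r_{j+i}}{r_{j-i'}}=(i+i')\log n.$$
Summing (17) over the range therefore gives
$$(d+M+N)(\log Q+O(1))\ge\frac{c(p+q)}2\log n=\frac{N|N-M|}2\log n.$$
All conclusions of the lemma thus hold with a fixed constant along the subsequence, which is the required contradiction. ∎
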